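\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Recovering the Spectrum from the Law of Random Quantum Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $H$ be a uniform random Hermitian operator with fixed spectrum on an $N$-dimensional space of tensors. We ask whether the joint law of its single-particle marginals determines the spectrum, and we answer this question completely for distinguishable particles and for fermions. The spectrum is determined, except for systems of qubits and for fermions at half filling, where the only ambiguity is reflection about the mean. Mixed moments of order at most $N$ suffice in the first case and of order at most $2N-2$ in the second, and both orders are optimal. The main tool is the finite Toda lattice. For $k$ bosons in $n$ modes, we prove uniqueness for all spectra when $n\ge\max(k+2,5)$ and for generic spectra when $n\ge3$, while for $n=2$ the law determines precisely the trace and the distances between eigenvalues. As an application, we obtain uniqueness theorems for plethysms in finitely many variables.
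\end{abstract}

\maketitle

\section{Introduction}

An observer who has access to one particle of a large quantum system sees very little of it. If the particle has $m$ levels and its surroundings have $n$, then a state of the whole is an $mn\times mn$ matrix, whereas the observer sees only its $m\times m$ partial trace. The number of eigenvalues of the global state may be far larger than the number of entries available to the observer.

The situation changes if the global state is repeatedly scrambled. Fix $\lambda\in\bR^N$, let $U$ be Haar-distributed on $\U(N)$, and put
\begin{equation}\label{eq:H}
H=U\diag(\lambda)U^\dagger .
\end{equation}
We identify $\bC^N$ with a tensor product, a symmetric power or an exterior power, according to whether the particles are distinguishable, bosons or fermions. The single-particle marginals of $H$ are then random matrices whose joint law depends on $\lambda$. Describing this law is the \emph{randomized quantum marginal problem}.

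That problem has been approached in several ways. Christandl, Doran, Kousidis and Walter \cite{CDKW} computed the law by an algorithm based on symplectic geometry, and Collins and McSwiggen \cite{CM} expressed it by Fourier integrals. Zhang \cite{Zhang} recently gave explicit spline densities for two qubits and for a qubit and a qutrit. Matsumoto and McSwiggen \cite{MM} found formulae for all mixed moments of the entries of the marginals. In their formulae, the spectrum enters a moment of order $d$ only through the power sums $p_e(\lambda)=\sum_a\lambda_a^e$ with $e\le d$.

All of these results pass from the spectrum to the law. In this paper we ask whether one can go back. \emph{Does the law of the marginals determine $\lambda$, and if so, how many moments are needed?} To our knowledge this question has not been considered. The difficulty is that the coefficient of $p_d(\lambda)$ in a moment of order $d$ is a signed sum of Weingarten functions, which must be controlled for all $d\le N$. In some systems it vanishes for every odd $d>1$.

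The answer depends on the system in the following way.
\begin{itemize}
\item For \textbf{distinguishable particles}, if some particle has at least three levels, then the joint law of two diagonal entries of its marginal determines $\lambda$. Their moments of order at most $d$ carry exactly the same information as $p_1(\lambda),\dots,p_d(\lambda)$. If all particles are qubits, then the joint law of the marginals determines $\lambda$ precisely up to reflection about its mean.
\item For $k$ \textbf{fermions} in $n$ modes, with $2\le k\le n-2$, the first of these behaviors occurs when $n\ne2k$ and the second when $n=2k$.
\item For $k$ \textbf{bosons} in two modes, two spectra give the same law if and only if they have the same trace and the same multiset of pairwise distances. For $n\ge\max(k+2,5)$ modes the spectrum is always determined. For the remaining $n\ge3$ we prove this only outside a finite union of hyperplanes.
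\end{itemize}

Our method for distinguishable particles and fermions is constructive. The Laplace transform of one diagonal entry of a marginal is, up to a power of the variable, a tau function of the Toda lattice with $N$ sites and spectrum $\lambda$. It describes the motion at a single site. We show that low moments of further entries, under an exponential tilt, reveal one more quantity at that site. The equations of motion then propagate this information along the whole lattice.

\begin{remark}
The closest earlier results known to us come from three subjects.
\begin{itemize}
\item In \textbf{random matrix theory}, a diagonal entry of $H$ itself has as its density the B-spline with knots $\lambda$ \cite{CS}, and so determines $\lambda$. A partial trace averages many such entries. Meckes and Meckes \cite{Meckes} showed that in large dimension, under mild conditions, such averages are nearly Gaussian. Our results therefore concern exact identification, and we make no claim of stability.
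\item In \textbf{integrable systems}, the solution of the finite Toda lattice by orthogonal polynomials and Hankel determinants is classical \cite{Moser,KS}, and its connection with integrals over Grassmannians appears in \cite{AvM}. We use this theory and include the short derivation that we need.
\item In \textbf{representation theory}, Paget and Wildon \cite{PW} studied isomorphisms between Schur functors of $\Sym^k\bC^2$. Our result for two bosonic modes is the continuous form of their criterion by difference multisets, and rests on the same product formula. Nadimpalli and Pattanayak \cite{NP} proved uniqueness of branching to the fixed subalgebra of a diagram automorphism. Corollary \ref{cor:pleth} gives statements of this kind for subgroups whose rank can be much smaller than $N$.
\end{itemize}
\end{remark}

\subsection{Organization of the paper}
Section \ref{sec:dist} develops the reconstruction by the Toda lattice and applies it to distinguishable particles (Theorems \ref{thm:dist} and \ref{thm:qubits}). Section \ref{sec:bf} treats bosons (Theorem \ref{thm:bos}) and fermions (Theorem \ref{thm:fer}), and records the cases left open. Section \ref{sec:pleth} contains the application to plethysm.

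\section{Distinguishable particles}\label{sec:dist}

\subsection{The inverse problem}
Let $\bC^N=\bC^{n_1}\otimes\dots\otimes\bC^{n_k}$, with $k\ge2$ and all $n_l\ge2$, and let $H$ be as in \eqref{eq:H}. The marginal $\pi_l(H)$ is the partial trace of $H$ over all factors but the $l$th. We compare $\lambda$ with a second spectrum $\mu\in\bR^N$, and write $\lambda\sim\mu$ if they agree up to order. The \emph{reflection} of $\lambda$ is the vector $\lambda^*$ with entries
\[
\lambda^*_a=2\bar\lambda-\lambda_a,\qquad \bar\lambda=p_1(\lambda)/N .
\]
By unitary invariance, $\bE[\pi_l(H)]=p_1(\lambda)I/n_l$, so the mean of any diagonal entry determines the trace. Adding a constant to $\lambda$ adds a deterministic scalar matrix to each marginal. Whenever two spectra have the same trace, we may therefore assume that both are \emph{centered}, meaning that $p_1=0$. In that case the marginals are traceless and $\lambda^*=-\lambda$. The same reduction applies to bosons and fermions.

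\subsection{Background on orbital integrals}
For $y\in\bR^N$, put $\cH_N(\lambda,y)=\bE\exp\Tr(\diag(y)H)$. The Harish-Chandra--Itzykson--Zuber formula and its character expansion \cite{HC,IZ} state that
\begin{equation}\label{eq:hciz}
\cH_N(\lambda,y)=K_N\frac{\det(e^{\lambda_ay_b})_{a,b=1}^N}{\Delta(\lambda)\Delta(y)}
=\sum_{\ell(\nu)\le N}\frac{s_\nu(\lambda)s_\nu(y)}{C_\nu(N)} .
\end{equation}
Here $K_N=\prod_{j<N}j!$ and $\Delta(y)=\prod_{a<b}(y_a-y_b)$. The $s_\nu$ are Schur polynomials, and $C_\nu(N)=\prod_{(i,j)\in\nu}(N+j-i)$. For Hermitian $X_1,\dots,X_k$ we have
\begin{equation}\label{eq:laplace}
\bE\exp\sum_l\Tr(X_l\pi_l(H))=\cH_N(\lambda,y),
\end{equation}
where $y$ lists the eigenvalues of $\sum_lI\otimes\dots\otimes X_l\otimes\dots\otimes I$. In particular, a mixed moment of order $d$ is a homogeneous symmetric polynomial of degree $d$ in $\lambda$.

We need the first terms of \eqref{eq:hciz}. For $z\in\bR^r$ let $c_e(z)=\sum_a(z_a-\bar z)^e$. If $u\in\bR^r$ is centered, then $\cH_r(z,su)$ is unchanged by centering $z$. Expanding the Schur polynomials in power sums gives $\cH_r(z,su)=1+F_2s^2+F_3s^3+F_4s^4+\cdots$, where the following formula for $F_j$ holds when $r\ge j$:
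\begin{gather}
F_2=\frac{c_2(z)p_2(u)}{2(r^2-1)},\qquad F_3=\frac{r\,c_3(z)p_3(u)}{3(r^2-1)(r^2-4)},\label{eq:F23}\\
\begin{split}
F_4={}&p_4(u)\Big[\tfrac{A+B}{16}c_4(z)+\tfrac{A-B}{32}c_2(z)^2\Big]\\
&+p_2(u)^2\Big[\tfrac{A-B}{32}c_4(z)+\Big(\tfrac{A+B}{64}+\tfrac1{16r^2(r^2-1)}\Big)c_2(z)^2\Big],
\end{split}\label{eq:F4}
\end{gather}
with
\[
A=\frac{2}{r(r-1)(r+2)(r+3)},\qquad B=\frac{2}{r(r+1)(r-2)(r-3)} .
\]
For \eqref{eq:F4}, one uses that on centered vectors $s_{4}=-s_{31}=p_4/4+p_2^2/8$, $s_{1111}=-s_{211}=-p_4/4+p_2^2/8$ and $s_{22}=p_2^2/4$.

\subsection{The uniqueness theorem for two particles}
Our first result requires no assumption on the spectra. In particular, eigenvalues may be repeated.

\begin{thm}\label{thm:dist}
Let $\bC^N=\bC^m\otimes\bC^n$ with $m\ge3$ and $n\ge2$. For $\lambda,\mu\in\bR^N$ and $d\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] $p_e(\lambda)=p_e(\mu)$ for all $e\le d$.
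\item[(ii)] The two spectra give the same mixed moments of order at most $d$ of the entries of $\pi_1(H)$.
\item[(iii)] They give the same mixed moments of order at most $d$ of the two entries $\pi_1(H)_{1,1}$ and $\pi_1(H)_{2,2}$.
\end{enumerate}
Hence the moments of order at most $N$ determine the spectrum. Those of order at most $N-1$ do not in general.
\end{thm}

\subsection{The Toda lattice}
For $S\subset\{1,\dots,N\}$, write $\lambda_S=(\lambda_a)_{a\in S}$, $p_e(S)=p_e(\lambda_S)$ and $c_e(S)=c_e(\lambda_S)$. We abbreviate $P_e=p_e(\lambda)$. For $0\le j\le N$, define
\[
w(S)=\frac{e^{tp_1(S)}}{\prod_{a\in S,\,b\notin S}(\lambda_a-\lambda_b)},\qquad \tau_j(t)=\sum_{|S|=j}w(S).
\]
Fix $r$ with $2\le r\le N-2$ and put $r'=N-r$. If $f(S)$ is a polynomial that is symmetric in $\lambda_S$ and in $\lambda_{S^c}$, set
\[
\av f=\frac1{\tau_r(t)}\sum_{|S|=r}f(S)w(S).
\]
Each Taylor coefficient in $t$ of these sums is an alternating polynomial divided by $\Delta(\lambda)$, and so is a symmetric polynomial in $\lambda$. The sums are thus defined for all $\lambda$, and it is enough to prove identities between them when the $\lambda_a$ are distinct.

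Let $u\in\bR^r$ and $v\in\bR^{r'}$ be centered, and let
\[
y(t,s)=(t+su_1,\dots,t+su_r,\ sv_1,\dots,sv_{r'}).
\]
Laplace expansion of the determinant in \eqref{eq:hciz} along its first $r$ columns gives
\begin{multline}\label{eq:blocks}
\cH_N(\lambda,y(t,s))\prod_{i,j}(t+su_i-sv_j)\\
=\frac{K_N}{K_rK_{r'}}\,\tau_r(t)\,\big\langle\cH_r(\lambda_S,su)\,\cH_{r'}(\lambda_{S^c},sv)\big\rangle .
\end{multline}
The same computation with $s=0$ applies to any block size. It shows that $\tau_j(t)$ is a positive constant times $t^{j(N-j)}\cH_N(\lambda,(t,\dots,t,0,\dots,0))$, with $j$ entries equal to $t$. In particular, $\tau_j(t)>0$ for $t>0$.

With primes denoting derivatives in $t$, put
\[
a_j=(\log\tau_j)'',\qquad b_j=\Big(\log\frac{\tau_j}{\tau_{j-1}}\Big)',\qquad q_e=\av{p_e(S)},\qquad \sigma=b_r+b_{r+1}.
\]
Then $a_0=a_N=0$ and $a_j=-j(N-j)t^{-2}+\cdots$. The next lemma is standard.

\begin{lem}\label{lem:toda}
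We have
\begin{gather}
b_j'=a_j-a_{j-1}\quad(1\le j\le N),\qquad a_j'=a_j(b_{j+1}-b_j)\quad(1\le j<N),\label{eq:toda}\\
q_2'=a_r\sigma,\qquad q_3'=a_r\big(b_r^2+b_rb_{r+1}+b_{r+1}^2+a_{r-1}+a_r+a_{r+1}\big).\label{eq:q}
\end{gather}
The tridiagonal matrix $J$ with $J_{j,j}=b_j$, $J_{j,j+1}=a_j$ and $J_{j+1,j}=1$ has eigenvalues $\lambda_1,\dots,\lambda_N$.
\end{lem}

\begin{proof}
Let the $\lambda_a$ be distinct, put $\chi(z)=\prod_a(z-\lambda_a)$, and introduce times $t_1=t,t_2,t_3$. Define a functional on polynomials by
\[
L(f)=\sum_a\frac{f(\lambda_a)}{\prod_{b\ne a}(\lambda_a-\lambda_b)}\,e^{t_1\lambda_a+t_2\lambda_a^2+t_3\lambda_a^3}.
\]
Extend $\tau_j$ to all three times by using the exponent $\sum_et_ep_e(S)$ in $w(S)$. By the Cauchy--Binet formula, the Hankel determinant of $L$ of order $j$ is $(-1)^{j(j-1)/2}\tau_j$. For $t>0$ and small $t_2,t_3$, these determinants are nonzero. Hence $L$ has monic orthogonal polynomials $\phi_0,\dots,\phi_{N-1}$, with norms $\eta_j=L(\phi_j^2)=\pm\tau_{j+1}/\tau_j$. With $\phi_N=\chi$ and $\phi_{-1}=0$, they satisfy
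\begin{equation}\label{eq:rec}
z\phi_{j-1}=\phi_j+\beta_j\phi_{j-1}+\alpha_{j-1}\phi_{j-2}\quad(1\le j\le N),\qquad \alpha_j=\eta_j/\eta_{j-1}.
\end{equation}
A time derivative of $\phi_j$ has degree less than $j$. Therefore $\eta_{j-1}'=L(z\phi_{j-1}^2)=\beta_j\eta_{j-1}$, and so $\beta_j=b_j$. By \eqref{eq:rec}, the coefficient of $z^{j-1}$ in $\phi_j$ is then $-(\log\tau_j)'$. Differentiating $L(\phi_j\phi_{j-1})=0$ in $t_e$ gives
\[
\partial_{t_e}(\log\tau_j)'=L(z^e\phi_j\phi_{j-1})/\eta_{j-1}.
\]
For $e=1$ this says that $a_j=\alpha_j=\pm\tau_{j+1}\tau_{j-1}/\tau_j^2$, which proves the second equation in \eqref{eq:toda}. The first holds by definition. For $j=r$ and $t_2=t_3=0$, the left side of the last display is $q_e'$. Expanding $z^e\phi_{r-1}$ by \eqref{eq:rec} then gives \eqref{eq:q}. Finally, $J$ is the matrix of multiplication by $z$ on $\bR[z]/(\chi)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dist}}
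We first introduce a device for keeping track of the order of the moments used. A Laurent series is \emph{graded of weight $h$} if it has the form
\[
g=\sum_{e\ge0}g_e(\lambda)\,t^{e-h},
\]
where $g_e$ is a homogeneous symmetric polynomial of degree $e$. For example, $\tau_j$, $a_j$ and $b_j$ have weights $-j(N-j)$, $2$ and $1$. The constant $P_e$ has weight $e$, and $\av f$ has weight $\deg f$ if $f$ is homogeneous.

Fix centered spectra $\lambda$ and $\mu$. We call $g$ \emph{$d$-matched} if $g_e(\lambda)=g_e(\mu)$ for all $e\le d$. This property is preserved by linear combinations of series of equal weight, by products, by differentiation, and by multiplication by powers of $t$. It is also preserved by division by a $d$-matched series with $g_0\ne0$.

\begin{lem}\label{lem:propagate}
If $a_r$ and $\sigma$ are $d$-matched, then $p_e(\lambda)=p_e(\mu)$ for all $e\le d$.
\end{lem}

\begin{proof}
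Since $b_{r+1}-b_r=a_r'/a_r$, both $b_r$ and $b_{r+1}$ are $d$-matched. The equations \eqref{eq:toda} can be solved in either direction:
\[
a_j=a_{j-1}+b_j',\quad b_{j+1}=b_j+a_j'/a_j,\qquad a_j=a_{j+1}-b_{j+1}',\quad b_j=b_{j+1}-a_j'/a_j .
\]
The divisions are allowed, because the leading coefficient $-j(N-j)$ of $a_j$ is nonzero for $0<j<N$. Thus all $a_j$ and $b_j$ are $d$-matched, and so is $\Tr J^e=P_e$.
\end{proof}

Write $G_h(S)$ for the coefficient of $s^h$ in $\cH_r(\lambda_S,su)\cH_{r'}(\lambda_{S^c},sv)$. We say that $\lambda$ and $\mu$ \emph{agree to order $d$ along $(u,v)$} if $\cH_N(\lambda,y(t,s))$ and $\cH_N(\mu,y(t,s))$ have the same Taylor polynomial of total degree $d$ in $(t,s)$.

\begin{lem}\label{lem:data}
If $\lambda$ and $\mu$ agree to order $d$ along $(u,v)$, then $\tau_r$, $a_r$, $P_2$, and all $\av{p_1(S)^j}$ and $\av{G_h}$ are $d$-matched.
\end{lem}

\begin{proof}
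By hypothesis, the coefficient of each power of $s$ on the left of \eqref{eq:blocks} is $d$-matched. The coefficient of $s^0$ gives $\tau_r$, and hence $a_r$ and $\av{p_1(S)^j}=\tau_r^{(j)}/\tau_r$. The coefficient of $s^h$ then gives $\av{G_h}$. By \eqref{eq:F23}, the coefficient of $t^2$ in $\cH_N(\lambda,y(t,0))$ is a nonzero multiple of $P_2$.
\end{proof}

\begin{prop}\label{prop:unbalanced}
Suppose that $\lambda$ and $\mu$ agree to order $d$ along $(u,v)$, and that
\begin{equation}\label{eq:unbalanced}
\frac{p_2(u)}{r^2-1}\ne\frac{p_2(v)}{r'^2-1}.
\end{equation}
Then $p_e(\lambda)=p_e(\mu)$ for all $e\le d$.
\end{prop}

\begin{proof}
By \eqref{eq:F23} and $P_1=0$,
\[
2G_2=\frac{p_2(u)}{r^2-1}\Big(p_2(S)-\frac{p_1(S)^2}{r}\Big)+\frac{p_2(v)}{r'^2-1}\Big(P_2-p_2(S)-\frac{p_1(S)^2}{r'}\Big).
\]
The coefficient of $p_2(S)$ is nonzero, so $q_2$ is $d$-matched by Lemma \ref{lem:data}. Hence so is $\sigma=q_2'/a_r$, and Lemma \ref{lem:propagate} applies.
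\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) follow from \eqref{eq:hciz} and \eqref{eq:laplace}. Assume (iii), and center both spectra. For the $m\times m$ matrix
\begin{equation}\label{eq:X}
X=\diag(t,(m-2)s,-s,\dots,-s)
\end{equation}
we have $\Tr(X\pi_1(H))=(t+s)\pi_1(H)_{1,1}+(m-1)s\,\pi_1(H)_{2,2}$. The eigenvalues of $X\otimes I_n$ form a vector $y(t,s)$ with $r=n$, $u=0$ and $v\ne0$. Proposition \ref{prop:unbalanced} now gives (i).

The first $N$ power sums determine the spectrum. On the other hand, if $\lambda$ has distinct entries, a small change in the constant term of $\prod_a(z-\lambda_a)$ produces a different real spectrum with the same $p_1,\dots,p_{N-1}$.
\end{proof}

\subsection{More than two particles}
If some particle has at least three levels, we group the others into a single factor and apply Theorem \ref{thm:dist}. It remains to consider qubits.

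\begin{thm}\label{thm:qubits}
Let $\bC^N=(\bC^2)^{\otimes k}$ with $k\ge2$. For $\lambda,\mu\in\bR^N$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mu\sim\lambda$ or $\mu\sim\lambda^*$.
\item[(ii)] The two spectra give the same joint law of $\pi_1(H),\dots,\pi_k(H)$.
\item[(iii)] They give the same mixed moments of order at most $2N-2$ of the entries $\pi_l(H)_{1,1}$ with $l\le\min(k,3)$.
\end{enumerate}
Equality of all mixed moments of the marginals of order at most $2N-3$ does not imply \textup{(i)}.
\end{thm}

Here the two blocks have equal size and \eqref{eq:unbalanced} fails. We replace $q_2$ by $q_3$, which determines $\sigma$ up to sign. Let $N=2r$, and put
\[
\theta=p_1(S)/r,\qquad \omega=\av{p_3(S)-p_3(S^c)}=2q_3-P_3 .
\]
For centered $\lambda$, the binomial theorem gives
\begin{align}
c_2(S)+c_2(S^c)&=P_2-2r\theta^2,\label{eq:c2}\\
c_3(S)-c_3(S^c)&=p_3(S)-p_3(S^c)-3P_2\theta+4r\theta^3,\label{eq:c3}\\
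c_4(S)+c_4(S^c)&=P_4-4\theta\big(p_3(S)-p_3(S^c)\big)+6P_2\theta^2-6r\theta^4.\label{eq:c4}
\end{align}

\begin{prop}\label{prop:balanced}
Let $N=2r\ge4$, and let $\lambda,\mu$ be centered. If $\tau_r$ and $\omega$ are $(2N-2)$-matched, then $\mu\sim\lambda$ or $\mu\sim-\lambda$.
\end{prop}

\begin{proof}
The series $a_r$ and $q_3'=\omega'/2$ are $(2N-2)$-matched. By \eqref{eq:toda}, so are
\[
b_{r+1}-b_r=a_r'/a_r\qquad\text{and}\qquad a_{r-1}+a_{r+1}=2a_r+(b_{r+1}-b_r)'.
\]
The second identity in \eqref{eq:q} can be written as
\[
q_3'/a_r=\tfrac34\sigma^2+\tfrac14(b_{r+1}-b_r)^2+a_{r-1}+a_r+a_{r+1}.
\]
Thus $\sigma^2$ is $(2N-2)$-matched, which means that
\begin{equation}\label{eq:factor}
(t\sigma_\lambda-t\sigma_\mu)(t\sigma_\lambda+t\sigma_\mu)=O(t^{2N-1}).
\end{equation}

Replacing $S$ by $S^c$ shows that $\tau_{N-j}(t)=\pm\tau_j(-t)$ for centered spectra. Hence $a_r$ is even in $t$, and $b_{r+1}(t)=b_r(-t)$, so that $t\sigma$ is an odd power series. By homogeneity, negating a centered spectrum fixes $a_r$ and negates $\sigma$.

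One of the factors in \eqref{eq:factor} is $O(t^N)$. Since it is odd and $N$ is even, it is $O(t^{N+1})$. After replacing $\mu$ by $-\mu$ if necessary, $a_r$ and $\sigma$ are therefore $N$-matched. We conclude by Lemma \ref{lem:propagate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qubits}]
Each condition forces equal traces, so we may center both spectra. For traceless $X_l$, the list $y$ in \eqref{eq:laplace} satisfies $y\sim-y$. Since $\cH_N(-\lambda,y)=\cH_N(\lambda,-y)$, (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). Put $r=N/2$, and let ``matched'' mean $(2N-2)$-matched. Taking $X_1=\diag(t,0)$ and the other $X_l=0$ in Lemma \ref{lem:data} shows that $\tau_r$, $P_2$ and all $\av{\theta^j}$ are matched. By Proposition \ref{prop:balanced}, it suffices to show that $\omega$ is matched. If $k=2$, then $c_3(S)=c_3(S^c)=0$ because these sets have two elements, and \eqref{eq:c3} proves the assertion.

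Let $k\ge3$, so that $r\ge4$. Take in addition $X_2=\diag(sx,-sx)$ and $X_3=\diag(s\xi,-s\xi)$. Then $u=v$ consists of the numbers $\pm x\pm\xi$, each repeated $r/4$ times. The polynomials
\[
p_4(u)=r(x^4+6x^2\xi^2+\xi^4),\qquad p_2(u)^2=r^2(x^2+\xi^2)^2
\]
are linearly independent. Apply \eqref{eq:F4} in dimension $N$ to $y(0,s)$, and take the coefficient of $p_4(u)$. Since $A+B>0$, this shows that $P_4$ is matched.

Now put $M=c_4(S)+c_4(S^c)$ and $W=c_2(S)^2+c_2(S^c)^2$. By \eqref{eq:F23}, \eqref{eq:F4} and \eqref{eq:c2},
\begin{multline*}
G_4=p_4(u)\Big[\tfrac{A+B}{16}M+\tfrac{A-B}{32}W\Big]\\
+p_2(u)^2\Big[\tfrac{A-B}{32}M+\Big(\tfrac{A+B}{64}-\tfrac{r^2+1}{16r^2(r^2-1)^2}\Big)W+\tfrac{(P_2-2r\theta^2)^2}{8(r^2-1)^2}\Big].
\end{multline*}
As $\av{G_4}$ is matched for all $x$ and $\xi$, the average of each bracket is matched. This gives two matched linear combinations of $\av M$ and $\av W$. Using $A^{-1}+B^{-1}=r^2(r^2+1)$, we find that their determinant is
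\[
\frac{AB}{256}\Big(1-\frac{(r^2+1)^2}{(r^2-1)^2}\Big)\ne0 .
\]
Thus $\av M$ is matched, and by \eqref{eq:c4} so is
\[
\tau_r\,\big\langle p_1(S)(p_3(S)-p_3(S^c))\big\rangle=(\tau_r\omega)'.
\]
The powers of $t$ in $\tau_r\omega$ are $t^{e+r^2-3}$ with $e\ge0$, and none of them is constant. Hence $\tau_r\omega$ is matched, and so is $\omega$. This proves (i).

For the last assertion, take an even monic polynomial $\chi(z)$ of degree $N$ with simple real roots $\lambda$. Let $\mu$ be the roots of $\chi(z)+\varepsilon z$, which are real for small $\varepsilon\ne0$. Both spectra are centered, and $\mu\not\sim\pm\lambda$. Their elementary symmetric functions differ only in degree $N-1$, and those of smaller odd degree vanish. On centered spectra, every mixed moment is invariant under negation. Each of its monomials in the elementary symmetric functions therefore has an even number of factors of odd degree. In a moment of order at most $2N-3$, a factor of degree $N-1$ must be accompanied by one of smaller odd degree. All these moments thus agree for $\lambda$ and $\mu$.
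\end{proof}

\section{Bosons and fermions}\label{sec:bf}

Let $k\ge2$, and let $\bC^N$ be $\Sym^k\bC^n$ or $\wedge^k\bC^n$. As in \cite{MM}, the marginal $\pi(H)$ is obtained by embedding this space in $(\bC^n)^{\otimes k}$ and tracing out all factors but one. If $X$ is Hermitian with eigenvalues $x_1,\dots,x_n$, then
\begin{equation}\label{eq:laplace2}
\bE\exp\big(k\Tr(X\pi(H))\big)=\cH_N(\lambda,y),\qquad y=(\alpha\cdot x)_{|\alpha|=k}.
\end{equation}
Here $\alpha$ runs over multi-indices with $n$ components, which for fermions are restricted to the values $0$ and $1$. We write $\mathbf e_1,\dots,\mathbf e_n$ for the unit multi-indices.

\subsection{Bosons}
Two spectra are \emph{homometric} if they have the same multiset of distances $|\lambda_a-\lambda_b|$, $a<b$.

\begin{thm}\label{thm:bos}
Let $\bC^N=\Sym^k\bC^n$ with $k\ge2$, and let $\lambda,\mu\in\bR^N$.
\begin{enumerate}
\item[(a)] If $n=2$, the two spectra give the same law of $\pi(H)$ if and only if they have the same trace and are homometric.
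\item[(b)] If $n\ge\max(k+2,5)$, they give the same law if and only if $\mu\sim\lambda$. In fact, the support of the law already determines the spectrum.
\item[(c)] If $n\ge3$ and $\lambda$ lies outside a certain finite union of hyperplanes, they give the same law if and only if $\mu\sim\lambda$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of \textup{(a)}]
If $X$ has eigenvalues $c\pm t/2$, then $y$ is an arithmetic progression with mean $kc$ and step $t$. The determinant in \eqref{eq:hciz} is a Vandermonde determinant, and
\[
\cH_N(\lambda,y)=e^{kc\,p_1(\lambda)}\prod_{a<b}\frac{\sinh(t(\lambda_a-\lambda_b)/2)}{t(\lambda_a-\lambda_b)/2}.
\]
All Taylor coefficients of $\log(\sinh z/z)$ of positive even order are nonzero. Knowing this function is therefore equivalent to knowing $p_1(\lambda)$ and the sums $\sum_{a<b}(\lambda_a-\lambda_b)^{2j}$ for all $j$.
\end{proof}

For (b), let $y_1(x)\le\dots\le y_N(x)$ be the numbers $\alpha\cdot x$ in increasing order. We call $i$ a \emph{tie} of $x$ if $y_i(x)=y_{i+1}(x)$. The tie is \emph{simple} if neither $i-1$ nor $i+1$ is a tie.

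\begin{lem}\label{lem:ties}
Let $n\ge\max(k+2,5)$ and $2\le i\le N/2$. There is an $x\in\bR^n$ for which $i$ is a simple tie and every other tie $l$ satisfies $i<l<N-i$.
\end{lem}

\begin{proof}
Let $D(j,p)=\binom{j+p-1}{j}$ be the number of multi-indices of size $j$ with $p$ components. Since $n-1\ge k$, we have $N=D(k,n)\le2D(k,n-1)$. Let $p$ be least with $i\le D(k,p)$, and then let $j$ be least with $i\le D(j,p)$. Thus $2\le p\le n-1$ and $1\le j\le k$.

Put $x_1=0$, and choose $x_2,\dots,x_p\in(1,1+1/k)$ linearly independent over $\mathbb Q$. The multi-indices $\gamma$ of size $k$ supported on the first $p$ coordinates have distinct values $\gamma\cdot x$, with integer part $k-\gamma_1$. Exactly $D(e,p)$ of them have $k-\gamma_1\le e$. The one with the $i$th smallest value is therefore of the form
\[
\alpha=(k-j)\mathbf e_1+\alpha',\qquad |\alpha'|=j,\quad \alpha'_1=0 .
\]
Set $x_{p+1}=E:=\alpha\cdot x$. Choose any remaining coordinates $x_{p+2}<\dots<x_n$ larger than $\max(E,2)$, so that all coordinates other than $x_1$ and $x_{p+1}$ are linearly independent over $\mathbb Q$.

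The multi-index $\beta=(k-1)\mathbf e_1+\mathbf e_{p+1}$ has value $E$. Every other multi-index of size $k$ that involves a coordinate beyond $p$ has a larger value. Hence $i$ is a simple tie, and it is the smallest tie.

By the linear independence, two multi-indices of size $k$ with equal values differ by an integer multiple of $\beta-\alpha=(j-1)\mathbf e_1+\mathbf e_{p+1}-\alpha'$. If they are distinct, one of them is thus componentwise at least $(j-1)\mathbf e_1+\mathbf e_{p+1}$. When $j=k$ it must be $\beta$, so there is no other tie.

Suppose that $j<k$. By the minimality of $p$,
\[
D(j+1,p-1)\le D(k,p-1)<i\le D(j,p).
\]
As $D(j+1,p-1)/D(j,p)=(p-1)/(j+1)$, it follows that $p\le j+1\le k\le n-2$. In particular, $x_n$ is the largest coordinate, and every tied value is at most $E+(k-j)x_n$.

This bound is exceeded by $(k-j)\mathbf e_n+\zeta$ whenever $|\zeta|=j$ and $\zeta\cdot x>E$. At most $i+1$ multi-indices $\zeta$ of size $j$ have $\zeta\cdot x\le E$, as one sees by adding $(k-j)\mathbf e_1$ to them. So at least $D(j,n)-i-1$ values lie above all tied values, and every tie satisfies $l\le N-D(j,n)+i$. Finally, since $j\ge p-1$,
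\[
D(j,n)\ge D(j,p+2)=\frac{(j+p)(j+p+1)}{p(p+1)}D(j,p)\ge\frac{2(2p-1)}{p+1}\,i\ge2i .
\]
The last inequality is strict if $p\ge3$. The first is strict if $p=2$, because $n\ge5$. Therefore $l<N-i$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Arrange $\lambda$ and $\mu$ in increasing order. The maximum of $k\Tr(\diag(x)\pi(H))$ over all $U$ is $\sum_i\lambda_iy_i(x)$. If the supports agree, then with $\epsilon=\lambda-\mu$ we have
\begin{equation}\label{eq:support}
\sum_i\epsilon_iy_i(x)=0\qquad\text{for all }x\in\bR^n .
\end{equation}
Suppose that $i$ is a simple tie of $x$, between $\alpha$ and $\beta$, and that $\epsilon_l=\epsilon_{l+1}$ for every other tie $l$. For $z$ near $x$, the sum in \eqref{eq:support} is a linear function of $z$ plus
\[
\tfrac12(\epsilon_{i+1}-\epsilon_i)\,|(\alpha-\beta)\cdot z|.
\]
Hence $\epsilon_i=\epsilon_{i+1}$.

Replacing $x$ by $-x$ changes each tie $l$ to $N-l$. Applying this observation to the vectors $\pm x$ of Lemma \ref{lem:ties}, by downward induction on $i$ from $\lfloor N/2\rfloor$ to $2$, we find that $\epsilon_2,\dots,\epsilon_{N-1}$ have a common value $c$. For centered $x$, equation \eqref{eq:support} now reads
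\[
(\epsilon_1-c)\min_ax_a+(\epsilon_N-c)\max_ax_a=0 .
\]
Taking $x=\pm(n-1,-1,\dots,-1)$ gives $\epsilon_1=\epsilon_N=c$. Taking $x=(1,\dots,1)$ in \eqref{eq:support} gives $c=0$.
\end{proof}

\begin{proof}[Proof of \textup{(c)}]
Since $n\ge3$, we can choose a centered $x$ such that the numbers $\alpha\cdot x$ are distinct and $\max_ax_a\ne-\min_ax_a$. Let $O$ be the set of all $N!$ rearrangements of $y=(\alpha\cdot x)_\alpha$. It spans the space $V$ of centered vectors, and $-O\ne O$.

If a bijection $f:O\to O$ does not extend to a linear map of $V$, choose a relation $\sum_{v\in O}\kappa_vv=0$ for which $w_f=\sum_{v\in O}\kappa_vf(v)\ne0$. The exceptional hyperplanes are those orthogonal to the vectors $w_f$ and to the nonzero differences of elements of $O$.

Suppose that $\lambda$ avoids them and that $\mu$ gives the same law. The entries of $\lambda$ are distinct, and by \eqref{eq:hciz} the function $t^{N(N-1)/2}\cH_N(\lambda,ty)$ is a combination, with nonzero coefficients, of the $N!$ distinct exponentials $e^{t\lambda\cdot v}$, $v\in O$. For $\mu$, it is a combination of the $e^{t\mu\cdot v}$ with coefficients polynomial in $t$; when $\mu$ has repeated entries, this follows by l'H\^opital's rule. Comparing exponents yields a bijection $f$ of $O$ with $\mu\cdot v=\lambda\cdot f(v)$. If $f$ were not linear, we would have $\lambda\cdot w_f=0$. So $f$ is linear.

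It preserves $\sum_{v\in O}vv^T$, which is a positive multiple of the identity on $V$, and is therefore orthogonal. It also permutes the edges of the convex hull of $O$, whose directions are the roots of type $A_{N-1}$. Thus $f$ is an automorphism of that root system, that is, plus or minus a permutation of the coordinates. The minus sign is excluded by $-O\ne O$. As the traces of $\lambda$ and $\mu$ agree, $\mu\sim\lambda$.
\end{proof}

\subsubsection{Bosons: An example}
Bloom's homometric pair \cite{Bloom} gives the two probability vectors
\[
\tfrac1{50}(1,2,5,11,13,18),\qquad\tfrac1{50}(0,1,8,11,13,17).
\]
For five bosons in two modes, they produce the same random marginal, although one state has full rank and the other does not.

The number of spectra sharing a law is unbounded as $k$ grows. Following the usual product construction (see \cite{RS}), let $N=3^j$ and list the sums $\sum_{l=1}^j\varepsilon_l10^lz_l$, where each $z_l$ runs over the list $(-1,-1,2)$. The function $|\sum_ae^{it\lambda_a}|^2$ does not depend on the signs $\varepsilon_l=\pm1$. The resulting $2^j$ centered spectra are therefore homometric, and they have different largest entries.

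\subsection{Fermions}
For $k=1$ and $k=n-1$, the marginal determines $H$ itself. In all other cases the Toda lattice gives a complete answer.

\begin{thm}\label{thm:fer}
Let $\bC^N=\wedge^k\bC^n$ with $2\le k\le n-2$, and let $\lambda,\mu\in\bR^N$.
\begin{enumerate}
\item[(a)] If $n\ne2k$, then all assertions of Theorem \ref{thm:dist} hold with $\pi(H)$ in place of $\pi_1(H)$.
\item[(b)] If $n=2k$, the two spectra give the same law of $\pi(H)$ if and only if $\mu\sim\lambda$ or $\mu\sim\lambda^*$. It suffices to compare the mixed moments of $\pi(H)_{1,1}$ and $\pi(H)_{2,2}$ of order at most $2N-2$. The moments of $\pi(H)$ of order at most $2N-3$ do not suffice in general.
\end{enumerate}
\end{thm}

\begin{proof}
We center both spectra and use the matrix \eqref{eq:X} with $m=n$. Write it as $\diag(t,sx)$, where $x=(n-2,-1,\dots,-1)\in\bR^{n-1}$. The list in \eqref{eq:laplace2} is then $y(t,s)$, where $u$ lists the sums of $k-1$ entries of $x$ and $v$ lists the sums of $k$ entries. With $l=n-k$ and $c=N/n$, the lengths of $u$ and $v$ are $r=kc$ and $r'=lc$, both at least $3$. Equality of the moments of the two diagonal entries up to order $d$ gives agreement to order $d$ along $(u,v)$.

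(a) Since $x$ is centered, the squares of its sums of $j$ entries add up to $\binom{n-3}{j-1}p_2(x)$. Hence $p_2(u)/p_2(v)=(k-1)/(l-1)$. We have
\[
\frac{r'^2-1}{l-1}-\frac{r^2-1}{k-1}=(l-k)\Big(c^2-\frac{c^2-1}{(k-1)(l-1)}\Big).
\]
This is nonzero, because $l\ne k$, $k,l\ge2$ and $c\ge1$. Thus \eqref{eq:unbalanced} holds, and Proposition \ref{prop:unbalanced} applies. The other assertions follow as in Theorem \ref{thm:dist}.

(b) For traceless $X$, passing to complementary $k$-element subsets shows that $y\sim-y$ in \eqref{eq:laplace2}. So $\lambda$ and $-\lambda$ give the same law.

Conversely, suppose that the moments agree up to order $2N-2$. Now $r=r'$ and $v\sim-u$. The centered vector $u$ takes two distinct values, with the unequal multiplicities $\binom{2k-2}{k-2}$ and $\binom{2k-2}{k-1}$. Hence $p_3(u)\ne0$. By \eqref{eq:F23}, $G_3$ is a nonzero multiple of $c_3(S)-c_3(S^c)$. Lemma \ref{lem:data} and \eqref{eq:c3} show that $\tau_r$ and $\omega$ are $(2N-2)$-matched, and Proposition \ref{prop:balanced} gives $\mu\sim\pm\lambda$. The order is optimal by the example in the proof of Theorem \ref{thm:qubits}.
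\end{proof}

\subsection{Some further observations}
For bosons, a test matrix of rank one has $k+1$ distinct eigenvalues on $\Sym^k\bC^n$, so the expansion \eqref{eq:blocks} into two blocks does not apply to it. This is why the proof of Theorem \ref{thm:bos} uses different arguments. We do not know whether there are exceptional bosonic spectra when $3\le n<\max(k+2,5)$.

For two qubits, the proof of Theorem \ref{thm:qubits} uses only one of the marginals. We do not know whether a single qubit marginal determines the spectrum up to reflection in every larger system.

\section{An application to plethysm}\label{sec:pleth}

Let $V$ be an $N$-dimensional representation of a group $G$, and let $\mathbb S_\nu$ be the Schur functor of a partition $\nu$ with at most $N$ parts. The $G$-module $\mathbb S_\nu(V)$ is the restriction of an irreducible representation of $\mathrm{GL}(V)$, and we may ask whether it determines $\nu$. For $V=\Sym^k\bC^2$ with $k\ge5$, Paget and Wildon \cite[Theorem 1.10]{PW} found infinitely many $\mathrm{SL}_2$-isomorphisms that are not explained by duality. The results above exclude such coincidences in several families.

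\begin{cor}\label{cor:pleth}
Let $\nu$ and $\eta$ be partitions with at most $N=\dim V$ parts, and suppose that $\mathbb S_\nu(V)\cong\mathbb S_\eta(V)$ as $G$-modules. Then $\eta=\nu$ in each of the following cases:
\begin{itemize}
\item $G=\U(m)$ acts on the first factor of $V=\bC^m\otimes\bC^n$, with $m\ge3$ and $n\ge2$;
\item $G=\U(n)$ and $V=\wedge^k\bC^n$, with $2\le k\le n-2$ and $n\ne2k$;
\item $G=\U(n)$ and $V=\Sym^k\bC^n$, with $k\ge2$ and $n\ge\max(k+2,5)$.
\end{itemize}
If $k\ge2$ and $(G,V)$ is $(\U(2)^k,(\bC^2)^{\otimes k})$ or $(\U(2k),\wedge^k\bC^{2k})$, then either $\eta=\nu$, or $\eta_a=2|\nu|/N-\nu_{N+1-a}$ for all $a$.
\end{cor}

\begin{proof}
Put $\rho=(N-1,\dots,1,0)$. Weyl's character and dimension formulae, together with \eqref{eq:hciz}, give
\[
\frac{s_\nu(e^{y_1},\dots,e^{y_N})}{s_\nu(1,\dots,1)}=\frac{\cH_N(\nu+\rho,y)}{\cH_N(\rho,y)}.
\]
Equality of the characters of $G$ thus implies that the Laplace transforms \eqref{eq:laplace} or \eqref{eq:laplace2} of the relevant marginals agree for the spectra $\nu+\rho$ and $\eta+\rho$. Both vectors are strictly decreasing, and the claims follow from Theorems \ref{thm:dist}, \ref{thm:qubits}, \ref{thm:bos} and \ref{thm:fer}.
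\end{proof}

\begin{thebibliography}{99}

\bibitem{AvM} M. Adler, P. van Moerbeke, ``Integrals over Grassmannians and random permutations,'' \textit{Adv. Math.} \textbf{181} (2004), 190--249

\bibitem{Bloom} G. S. Bloom, ``A counterexample to a theorem of S. Piccard,'' \textit{J. Combin. Theory Ser. A} \textbf{22} (1977), 378--379

\bibitem{CDKW} M. Christandl, B. Doran, S. Kousidis, M. Walter, ``Eigenvalue distributions of reduced density matrices,'' \url{arXiv:1204.0741}

\bibitem{CM} B. Collins, C. McSwiggen, ``Projections of orbital measures and quantum marginal problems,'' \url{arXiv:2112.13908}

\bibitem{CS} H. B. Curry, I. J. Schoenberg, ``On P\'olya frequency functions IV: The fundamental spline functions and their limits,'' \textit{J. Analyse Math.} \textbf{17} (1966), 71--107

\bibitem{HC} Harish-Chandra, ``Differential operators on a semisimple Lie algebra,'' \textit{Amer. J. Math.} \textbf{79} (1957), 87--120

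\bibitem{IZ} C. Itzykson, J.-B. Zuber, ``The planar approximation. II,'' \textit{J. Math. Phys.} \textbf{21} (1980), 411--421

\bibitem{KS} Y. Kodama, B. Shipman, ``The finite non-periodic Toda lattice: a geometric and topological viewpoint,'' \url{arXiv:0805.1389}

\bibitem{MM} S. Matsumoto, C. McSwiggen, ``Moments of random quantum marginals via Weingarten calculus,'' \url{arXiv:2210.11349}

\bibitem{Meckes} E. S. Meckes, M. W. Meckes, ``Random matrices with prescribed eigenvalues and expectation values for random quantum states,'' \url{arXiv:1711.02710}

\bibitem{Moser} J. Moser, ``Finitely many mass points on the line under the influence of an exponential potential -- an integrable system,'' in \textit{Lecture Notes in Physics} vol. 38, Berlin: Springer (1975), 467--497

\bibitem{NP} S. Nadimpalli, S. Pattanayak, ``On uniqueness of branching to fixed point Lie subalgebras,'' \textit{Forum Math.} \textbf{34} (2022)

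\bibitem{PW} R. Paget, M. Wildon, ``Plethysms of symmetric functions and representations of $\mathrm{SL}_2(\bC)$,'' \url{arXiv:1907.07616}

\bibitem{RS} J. Rosenblatt, P. D. Seymour, ``The structure of homometric sets,'' \textit{SIAM J. Algebraic Discrete Methods} \textbf{3} (1982), 343--350

\bibitem{Zhang} L. Zhang, ``Marginal spectral distributions on regular bipartite unitary orbits'' (2026), \url{arXiv:2608.30370}

\end{thebibliography}
\end{document}
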